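\documentclass[prl,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Strange Attractors and Robust Chaos in\\
Rock-Scissors-Paper Learning with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In simulations by Sato and Crutchfield, two reinforcement learners with fading
memory who play rock-scissors-paper settle on chaotic attractors. We prove that
their coupled replicator equations have chaotic attractors when memory is
sufficiently long. Suppose the rewards for ties lie in $(-1,1)$ and have positive
sum, and the agents forget at the same rate. Every such game has a horseshoe once
that rate is small. Every interval of values of one tie reward contains, once the
rate is small, a set of positive measure for which a strange attractor carries a
Sinai-Ruelle-Bowen measure. If the two rates may differ slightly, chaos occurs on
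an open set of parameters, which accumulates on every zero-sum game of the family
as the rates tend to zero. There every orbit in a trapping region has a positive
Lyapunov exponent, and this survives all small smooth perturbations of the
equations. This last result uses the published computer-assisted proof that the
Shimizu-Morioka system has a Lorenz attractor.
\end{abstract}
\pacs{05.45.-a, 02.50.Le}
\maketitle

Whether agents who learn from their own rewards end up behaving predictably is a
basic question in economics, biology, and machine learning. Sato and Crutchfield
\cite{SC} derived coupled replicator equations for agents who gradually forget, a
model now also called smooth Q-learning. With perfect memory, Hamiltonian chaos had
already been seen in rock-scissors-paper \cite{SAF}. Forgetting makes the flow
dissipative, and they found numerically that it then has chaotic
\emph{attractors}, when the rewards for ties have positive sum. They concluded that
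unpredictability should be expected of heterogeneous learning collectives. Later
simulations support this \cite{SAC,GF}.

The theorems about these equations mostly concern convergence. It holds in
$2\times2$ games \cite{KG}, in zero-sum games for all positive rates of forgetting
\cite{LPS}, and in any game if forgetting is fast \cite{HBP}. Results on chaos
concern other models: learning in discrete time with large steps \cite{PPP,BCFMP},
replicator equations of games built to imitate a prescribed flow \cite{AFP}, and a
polymatrix replicator treated partly numerically \cite{PR}. The closest work is
that of Sparrow, van Strien, and Harris \cite{SSH,SS} on fictitious play, a
discontinuous system, in a one-parameter family of Shapley games. They found a
periodic orbit along which both players mix, and proved that there are subshifts of
finite type near it. Such sets need not attract. To our knowledge, no chaotic
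attractor has been proved to exist in the rock-scissors-paper model of
Ref.~\cite{SC}.

Here we prove that such attractors exist, and that with heterogeneous memories they
can be robust. We start from the geometry of Ref.~\cite{SS} and construct
best-response cycles that pass through a point where one agent is indifferent among
all three actions. At long memory the learning rule smooths this corner into a
quadratic fold. The rescaled return map is a H\'enon map if the memories are equal,
and an explicit three-dimensional quadratic map if they are not. Rescaling to a
quadratic map is familiar from homoclinic tangencies \cite{MV}.

Label the actions by $i\in{\bf Z}_3$ so that $i+1$ beats $i$. Agent $X$ has memories
$Q^X_i$ and plays $i$ with probability $x_i$, where
\begin{equation}
\dot Q^X_i=\epsilon_Xy_i+y_{i-1}-y_{i+1}-\alpha_XQ^X_i ,\qquad
x_i=\frac{e^{\beta_XQ^X_i}}{\sum_je^{\beta_XQ^X_j}} .
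\label{model}
\end{equation}
Agent $Y$ obeys the same equations with $X,x$ and $Y,y$ exchanged. The induced flow
on the interior of $\Delta_X\times\Delta_Y$ is the four-dimensional coupled
replicator flow of Ref.~\cite{SC}. Throughout, the sensitivities
$\beta_X,\beta_Y>0$ are arbitrary and fixed, and the tie rewards
$\epsilon_X,\epsilon_Y$ lie in $(-1,1)$.

A \emph{horseshoe} is a hyperbolic set on which a return map is conjugate to a full
shift. We say that the flow has a \emph{strange attractor} if a bounded trapping
region carries an ergodic Sinai-Ruelle-Bowen (SRB) measure with a positive Lyapunov
exponent and with no zero exponent except along the flow. Its statistics are then
seen from a set of initial conditions of positive volume \cite{PS}. We say that the
flow has \emph{robust chaos} if every orbit in some bounded open trapping region
has a positive largest Lyapunov exponent, and the same is true of every
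$C^1$-close vector field.

\medskip\noindent{\bf Theorem 1.} \emph{Let $\alpha_X=\alpha_Y=\alpha>0$ and fix
$\epsilon_X\in(-1,1)$.}

\emph{(i) For every $\epsilon_Y\in(-\epsilon_X,1)$ the flow has a horseshoe for all
small $\alpha$. Its topological entropy satisfies $h_{\rm top}/\alpha\to\infty$ as
$\alpha\to0$.}

\emph{(ii) Let $I\subset(-\epsilon_X,1)$ be an open interval. For all sufficiently
small $\alpha$, the values $\epsilon_Y\in I$ with a strange attractor form a set of
positive Lebesgue measure. Given any number, for all sufficiently small $\alpha$
there is also a subinterval of $I$ on which at least that many stable limit cycles
coexist.}

\emph{(iii) For a residual set of $\epsilon_Y\in(-\epsilon_X,1)$, the values of
$\alpha$ with a strange attractor have positive measure in every interval
$(0,\alpha_1)$.}

\medskip\noindent{\bf Theorem 2.} \emph{Fix $\epsilon\in(-1,1)$ and a neighborhood
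of $(\epsilon,-\epsilon,1)$. For every sufficiently small positive value of
$\alpha_X+\alpha_Y$, the neighborhood contains a nonempty open set of parameters
$(\epsilon_X,\epsilon_Y,\alpha_X/\alpha_Y)$ with robust chaos.}
\medskip

In particular, chaos occurs on an open set in the space of all $3\times3$ games and
all learning parameters. By Ref.~\cite{LPS}, every orbit converges in the zero-sum
games on which this set accumulates.

To begin the proofs, put $\alpha=(\alpha_X+\alpha_Y)/2$,
$\omega_X=\alpha_X/\alpha=1-\omega$, and $\omega_Y=\alpha_Y/\alpha=1+\omega$. We
keep $\omega$ small. Let
\[
a=\frac{1-\epsilon_X}{2},\qquad \bar a=1-a,\qquad D_a=1-a\bar a,\qquad
\rho_a=\frac{1+\bar a}{1+a},
\]
and define $b,\bar b,D_b,\rho_b$ from $\epsilon_Y$ in the same way. We assume from
now on that $\epsilon_X+\epsilon_Y>0$. Equivalently $a+b<1$, or
$\rho\equiv\rho_a\rho_b>1$. Set $d_i=\alpha(Q^X_{i+1}-Q^X_i)/2$ and
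$g_i=\alpha(Q^Y_{i+1}-Q^Y_i)/2$, so that $\sum d_i=\sum g_i=0$. With time measured
in units of $1/\alpha$,
\begin{equation}
\dot d_i=ay_i+\bar ay_{i+1}-y_{i-1}-\omega_Xd_i,\qquad
\dot g_i=bx_i+\bar bx_{i+1}-x_{i-1}-\omega_Yg_i .
\label{dg}
\end{equation}
The rate $\alpha$ now enters only through $\log(x_{i+1}/x_i)=2\beta_Xd_i/\alpha$
and its analogue for $Y$. In the formal limit $\alpha=0$ each agent plays the
action with the largest $Q$. We study this \emph{best-response flow} first.

Consider the region $d_1<0<g_0$. There $X$ plays $0$ or $1$ according to the sign
of $u=d_0$, and $Y$ plays $1$ or $2$ according to the sign of $v=g_1$. By
Eq.~(\ref{dg}), orbits enter through $g_0=0$ and leave through $d_1=0$. We call
such a passage a \emph{leg} and its end a \emph{transition}. Complete $(u,v)$ to
coordinates by
\[
p=\frac{(1+\bar a)d_1+(\bar a-a)d_0}{D_a},\qquad
q=\frac{(1+b)g_0+(b-\bar b)g_1}{D_b}.
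\]
Equation~(\ref{dg}) gives $\dot p=1-3y_0-\omega_Xp$ and $\dot q=1-3x_2-\omega_Yq$.
On the leg $y_0=x_2=0$, so $\tau_X(p)=-\omega_X^{-1}\log(1-\omega_Xp)$ and the
analogous $\tau_Y(q)$ both grow at unit speed. Hence
\[
T=\tau_Y(q)-\tau_X(p)
\]
is constant on the leg. The other two coordinates decouple:
\begin{equation}
\dot u=-\partial_vH-\omega_Xu,\qquad \dot v=\partial_uH-\omega_Yv,\qquad
H=bu_++u_-+v_++\bar av_- ,
\label{planar}
\end{equation}
where $u_\pm=\max(\pm u,0)$. Without the damping terms, $(u,v)$ travels around the
quadrilateral $H=h$ in time $Ch$, where $C=(1+1/b)(1+1/\bar a)$.

If $T>0$ and $(u,v)$ is small, the orbit next enters the region $g_2<0<d_1$. This
is a leg of the same kind, with the agents exchanged and the action labels shifted
by one. After six legs the labels return. At the transition, the coordinates of the
new leg are
\begin{equation}
(\tilde u,\tilde v)=(v,-u),\qquad \tilde p=-\rho_bq-\frac{3v}{1+b},\qquad
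\tilde q=p=\frac{\bar a-a}{D_a}\,u .
\label{relabel}
\end{equation}
Its constant is $\tilde T=\tau_X(p)-\tau_Y(\tilde p)$, and its Hamiltonian is
$\tilde H=\bar bu_++u_-+av_++v_-$. We note for later use that
$\dot{\tilde p}=1-3x_1-\omega_Y\tilde p$ everywhere.

Number the transitions by $j$, with the kind just described even, and let leg $j$
end at transition $j$. Formulas for odd $j$ follow by exchanging
$(a,\omega_X)$ and $(b,\omega_Y)$. Take a large number $K$ and put
$(U,V)=K(u,v)$. At a transition, in any one of the first three quadrants, we use
the coordinates
\[
\gamma=\log(\tilde H/H),\qquad l=\log H(U,V),\qquad T .
\]
For even $j$, $e^\gamma$ ranges over $(a,\bar b/b)$ in the open first quadrant,
$(a,1)$ in the second, and $(1,1/\bar a)$ in the third. Call $\gamma_j$
\emph{admissible} if it comes from one of these open quadrants. For even $j$ let
$C_j=C$ and
\[
F_j(T)=\omega_Y^{-1}\log\left[1+\rho_b(1-e^{-\omega_YT})\right].
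\]
We count the turns of a leg between its first and last crossings of the negative
$v$-axis.

\medskip\noindent{\bf Lemma 1.} \emph{Let two points at transitions $j$ and $j+1$
range over compact sets on which $T>0$ and $(U,V)$ lies in a fixed open quadrant.
Let $N_{j+1}=C_{j+1}k_{j+1}/K$ range over a compact subset of $(0,\infty)$. For
large $K$, the points are joined by a leg with $k_{j+1}$ turns if and only if}
\begin{eqnarray}
T_{j+1}&=&F_j(T_j)+O(1/K),\label{e1}\\
l_j+\gamma_j&=&\log(e^{T_{j+1}}-1)-\log N_{j+1}+O(1/K),\label{e2}\\
l_{j+1}&=&\log(1-e^{-T_{j+1}})-\log N_{j+1}+O(1/K).\label{e3}
\end{eqnarray}
\emph{Here the remainders are certain smooth functions of the two points and of
$(b,\omega)$, which are $O(1/K)$ in $C^1$. The one in Eq.~(\ref{e1}) does not depend
on the second point.}

\smallskip\noindent\emph{Proof.} The points are joined exactly when three things
hold: the values of $T$ agree, the planar orbits match, and the elapsed time equals
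the increase of $\tau(p)$. By Eq.~(\ref{relabel}), the first condition is
Eq.~(\ref{e1}).

Along each side of the quadrilateral $H=h$, the terms $bu_++u_-$ and
$v_++\bar av_-$ both average to $h/2$. Since $\omega_X+\omega_Y=2$, one turn of
Eq.~(\ref{planar}) sends $h$ to $h-Ch^2+O(h^3)$ and takes time $Ch+O(h^2)$. Both
functions are analytic in $h$ near $0$ and in the parameters, because the field in
each quadrant is affine and transverse to the axes. Thus
$1/h_{i+1}=1/h_i+C+O(h_i)$. If $h_0$ is of order $1/K$ and $k$ is of order $K$,
then
\[
1/h_k=1/h_0+Ck+O(1),
\]
and the $k$ turns take time $\log(1+Ckh_0)+O(1/K)$. These estimates hold for $Kh_0$
and the parameters in fixed complex neighborhoods, so Cauchy's inequality extends
them to derivatives.

The two incomplete turns take time $O(1/K)$ and change $\log H$ by $O(1/K)$,
analytically in $(U,V)$. The required duration is $T_{j+1}+O(1/K)$, since $q$ at
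the start and $p$ at the end are fixed multiples of $v$ and $u$. The last two
conditions are therefore
\[
e^{-l_{j+1}}=e^{-l_j-\gamma_j}+N_{j+1}+O(1/K),\qquad
e^{T_{j+1}}=1+N_{j+1}e^{l_j+\gamma_j}+O(1/K).
\]
They rearrange to Eqs.~(\ref{e2}) and (\ref{e3}). $\square$
\medskip

Without the remainders these equations can be solved explicitly. At $\omega=0$,
Eq.~(\ref{e1}) has the solution of period two
\begin{equation}
e^{T_0}=\frac{1+\bar b}{1+a},\qquad e^{T_1}=\frac{1+\bar a}{1+b},\qquad
T_0+T_1=\log\rho .
\label{Tstar}
\end{equation}
The slopes $\theta_j=F_j'(T_j)$ are $\theta_0=1/\rho_a$ and $\theta_1=1/\rho_b$.
Their product is less than one, so the solution continues to small $\omega$.
Equations~(\ref{e3}) and (\ref{e2}) then determine $l_j$ and $\gamma_j$. At
$\omega=0$,
\begin{equation}
\gamma_j=\log(N_j/N_{j+1})+
\begin{cases}\log\rho_b,& j\ \text{even},\\ \log\rho_a,& j\ \text{odd}.\end{cases}
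\label{gamma}
\end{equation}
The linearized system is triangular and $\theta_0\theta_1<1$, so it has a bounded
inverse on bounded sequences. Suppose the $N_j$ stay in a compact subset of
$(0,\infty)$ and the resulting $\gamma_j$ stay in compact admissible sets. For
large $K$, the implicit function theorem then gives a unique nearby best-response
orbit with turn numbers $k_j$.

Such choices exist. Since $\bar a>b$ and $\bar b>a$,
\begin{equation}
ab<1<\rho=\frac{1+\bar a}{1+b}\cdot\frac{1+\bar b}{1+a}
<\frac{\bar a}{b}\cdot\frac{\bar b}{a}.
\label{ineq}
\end{equation}
So $\log\rho$ is the sum of an even and an odd value of $\gamma$ from the open
first quadrants.

We now steer a periodic orbit through the \emph{corner} $u=0$, $v>0$ of transition
$0$. There $d_0=d_1=d_2=0$ and $\gamma_0=\log a$. On the side $u<0$, agent $X$
switches directly from $1$ to $0$ while $Y$ plays $2$. The second-quadrant formulas
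continue analytically a little way across $u=0$, and Lemma 1 holds for the
continuation. We call it the \emph{direct branch}.

Call a multiple $n$ of six \emph{good} if there are admissible
$\gamma_1,\ldots,\gamma_{n-1}$ with
\[
\log a+\gamma_1+\cdots+\gamma_{n-1}=(n/2)\log\rho .
\]
We need two facts. First, for fixed $(a,b)$ all large multiples of six are good.
Indeed, fix $\gamma_1$ and use Eq.~(\ref{ineq}) to spread the bounded discrepancy
over the remaining $n/2-1$ pairs. Second, for fixed $a$ a single $n$ is good for
all $b<\bar a$ close enough to $\bar a$. Indeed, $\rho\to1$ as $b\to\bar a$, so for
a large fixed $n$ we may take all $\gamma_j$ equal, small, and positive, in the
third quadrants.

Fix $a$, $b_0<\bar a$, and a good $n$. By Eq.~(\ref{gamma}), we can choose
$n$-periodic integers $k_j$, with $k_j/K$ convergent as $K\to\infty$, so that the
limiting solution at $(b,\omega)=(b_0,0)$ has the chosen $\gamma_j$ and
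$\gamma_0=\log a$. For large $K$ we obtain a periodic orbit on the direct branch,
for all $(b,\omega)$ in a fixed neighborhood of $(b_0,0)$. Let $D$ be its value of
$u$ at transition $0$. Thus $D=0$ exactly when $\gamma_0=\log a$.

In the limit, at $\omega=0$, Eq.~(\ref{gamma}) reads
$\gamma_0=\log(\bar b/b)+{\rm const}$, which has nonzero derivative in $b$. The
convergence is $C^1$. So for small $\omega_0>0$ and large $K$ there is a smooth
curve $b=b_K(\omega)$, $|\omega|\le\omega_0$, on which
\begin{equation}
D=0,\qquad \partial D/\partial b\ne0 .
\label{trans}
\end{equation}
These curves converge uniformly to a curve through $(b_0,0)$. Apart from the
corner, each switch on the orbit is \emph{simple}: one agent passes transversally
between two actions while the other has a unique best action.

On this curve let $M$ be the derivative of the direct-branch return map at
transition $0$. At the corner $\dot d=R\equiv(-1,\bar a,a)$. The linear form
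$\ell=\delta d_0+\delta d_1/\bar a$ vanishes on the flow direction and equals
$\delta u$ on the section. Along a line $\tau\mapsto\delta d+\tau R$, the best
action passes directly from $1$ to $0$ if $\ell\le0$. If $\ell>0$, action $2$
intervenes. Relative to the direct branch, the times spent on actions $0,1,2$ then
change by $\ell\,(-\bar a/a,\,-1,\,1/a)$. By Eq.~(\ref{dg}) this displaces the state
by $\ell\,{\bf c}$, where ${\bf c}$ has components
\begin{equation}
\delta d=0,\qquad \delta v=\frac{\bar a}{a\kappa_*},\qquad \delta\tilde p=3,
\qquad\text{with}\quad\kappa_*=\frac{\bar a}{\bar a+\bar b-ab}\in(0,1).
\label{kick}
\end{equation}
In particular ${\bf c}$ is tangent to the section and $\ell{\bf c}=0$.

We can now return to $\alpha>0$. Fix $K$ and $\omega$. For $\Delta\le0$, use
Eq.~(\ref{trans}) to choose $b$ so that $D=\alpha\Delta$. On a section just before
the corner, write the displacement from the periodic best-response orbit as
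$\alpha W$. We identify the tangent spaces of nearby sections along the direct
branch.

\medskip\noindent{\bf Lemma 2.} \emph{As $\alpha\to0$, the return map of
Eq.~(\ref{dg}) converges to}
\begin{equation}
W\mapsto M\left[W+{\bf c}\,m(\ell W+\Delta)\right],\qquad m(t)={\bf E}\,(t+G)_+ ,
\label{micro}
\end{equation}
\emph{where $G$ is a random variable with mean zero and a smooth positive density.
The convergence is uniform for bounded $(W,\Delta)$ and includes all derivatives in
$W$, $\Delta$, and $\log\alpha$. Near an orbit segment that has only simple
switches, section maps converge in $C^1$ to those of the best-response flow.}

\smallskip\noindent\emph{Proof.} Surround the finitely many switching times by
short disjoint windows of fixed length. While an agent's best action leads by a
fixed margin, its mixed strategy is pure up to an error that is exponentially small
in $1/\alpha$, together with all derivatives. Between windows, therefore, $W$ obeys
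the linearized best-response equation up to such errors.

Consider a window in which $X$ switches, at time $t_*$ on the reference orbit; the
case of $Y$ is the same. There $Y$ is pure up to such errors. So $d$ solves an
explicit linear equation that does not involve ${\bf x}$, and $g$ follows from
${\bf x}$ by one integration. Put $t=t_*+\alpha\tau$. On the tied actions,
$d/\alpha$ tends to a line $\delta d+\tau R$. Here $R$ is the velocity at the
switch. The offset $\delta d$ is the $d$-part of $W$, plus
$\Delta\,(0,\bar a,-\bar a)$ in the case of the corner. The jump of the $g$-part of
$W$ tends to the payoff matrix in Eq.~(\ref{dg}) applied to
\begin{equation}
\int_{-\infty}^{\infty}\left[{\bf x}(\delta d+\tau R)-{\bf x}^0(\tau)\right]d\tau .
\label{jump}
\end{equation}
In this formula ${\bf x}(\cdot)$ is the logit rule on the tied actions and
${\bf x}^0$ is the pure strategy of the reference orbit. The actions used before
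and after the switch gain their lead linearly in $|\tau|$. Hence the integrands for
$\alpha>0$, and each of their stated derivatives, are bounded by a polynomial in
$|\tau|$ times a decaying exponential, uniformly in $\alpha$. Dominated convergence
justifies the limit with derivatives.

The logit rule is the expected best response after independent, identically
distributed Gumbel variables are added to the scores \cite{McF}. So
Eq.~(\ref{jump}) is the expectation of the same integral for best responses, with
$\delta d$ shifted by noise of mean zero. At a simple switch the best-response
integral is linear in $\delta d$, and the noise has no effect. At the corner it
contributes the linear term of the direct branch plus
${\bf c}\,(\ell W+\Delta+G)_+$, where $G$ is $\ell$ applied to the noise. This $G$
is a nontrivial linear combination of independent Gumbel variables, so its density
is smooth and positive.

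Composing the pieces and projecting along the flow onto the section gives
Eq.~(\ref{micro}). If there is no corner, the limit is the derivative of the
best-response map, uniformly over nearby reference segments. That is the last
assertion. $\square$
\medskip

Thus $m''>0$, and $m'$ increases from $0$ to $1$. Next we need the linear part of
Eq.~(\ref{micro}). Put
\[
\chi(\zeta)=\det(\zeta-M),\qquad
\nu(\zeta)=\ell\,{\rm adj}(\zeta-M)\,M{\bf c},\qquad \mu=\rho^{-n/2},
\]
with $\rho$ evaluated at $b_0$.

\medskip\noindent{\bf Lemma 3.} \emph{For small $\omega_0$ and large $K$ we have
$\nu(\zeta)=L\zeta(\zeta-\mu_K)$ with $L\ne0$ and $\mu_K\ne0$. Define
$\kappa_c,J,\sigma$ by}
\begin{equation}
\kappa(\zeta)\equiv\frac{\chi(\zeta)}{\nu(\zeta)}
=\kappa_c+\frac1L\left(\zeta+\frac J\zeta+\frac{\sigma}{\zeta-\mu_K}\right).
\label{pf}
\end{equation}
\emph{As $K\to\infty$, uniformly in $|\omega|\le\omega_0$, we have $|L|\to\infty$,
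and $\kappa_c$ and $\kappa(1)$ tend to $\kappa_*$. The numbers $\mu_K$ and $J$ tend
to continuous functions of $\omega$, equal to $\mu$ and $\mu^3$ at $\omega=0$.
Finally, $\sigma$ is continuous in $\omega$, and its values at
$\omega=\pm\omega_0$ have opposite signs and moduli tending to infinity.}

\smallskip\noindent\emph{Proof.} Consider the equation
\begin{equation}
\zeta W=M(W+{\bf c}\,\delta m/K),\qquad K\ell W=\delta U ,
\label{floq}
\end{equation}
for $(W,\delta m)$, with $\delta U$ prescribed. Its determinant is a nonzero
multiple of $\nu(\zeta)$. When that is not zero,
$\delta m=\kappa(\zeta)\,\delta U$.

We write Eq.~(\ref{floq}) leg by leg, by linearizing
Eqs.~(\ref{e1})--(\ref{e3}). The first leg starts from $W+{\bf c}\,\delta m/K$ and
the last ends at $\zeta W$. At the corner $\delta\gamma_0=-\bar a\,\delta U/(aV)$.
Put $\phi_j^+=1/(1-e^{-T_j})$ and $\phi_j^-=1/(e^{T_j}-1)$. Up to coefficients that
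are $O(1/K)$, and using Eq.~(\ref{kick}), the equations are
\begin{eqnarray}
\delta T_{j+1}=\theta_j\,\delta T_j,\qquad
\delta l_{j+1}&=&\phi^-_{j+1}\delta T_{j+1}\qquad(0\le j<n),\nonumber\\
\delta l_j+\delta\gamma_j&=&\phi^+_{j+1}\delta T_{j+1}\qquad(0<j<n),\nonumber\\
\delta l_0+\frac{\bar a}{aV}\left(\frac{\delta m}{\kappa_*}-\delta U\right)
&=&\phi_1^+\delta T_1 .
\label{lin}
\end{eqnarray}
These are $3n$ equations in $3n$ unknowns, with $\delta m$ in place of
$\delta\gamma_0$. The limiting system is block triangular. Its determinant is a
nonzero multiple of $\zeta(\zeta-\mu_\infty)$, where
$\mu_\infty=(\theta_0\theta_1)^{n/2}\in(0,1)$. By Hurwitz's theorem, the
determinant for large $K$ has a real zero $\mu_K\to\mu_\infty$ and is not
identically zero. Hence $\nu(\mu_K)=0$ and $\nu\not\equiv0$. Also $\deg\nu\le2$,
and $\nu(0)=0$ because $\ell{\bf c}=0$. This gives the form of $\nu$.

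The field in Eq.~(\ref{dg}) has divergence $-4$. Switching preserves volume, since
an agent's switch does not alter the velocity of its own scores. So
$\det M\to e^{-2n(T_0+T_1)}$. As $J=\det M/\mu_K$, Eq.~(\ref{Tstar}) gives the
stated limits of $\mu_K$ and $J$.

Now take $\delta U=1$ and $\zeta$ in a compact subset of
${\bf C}\setminus\{0,\mu_\infty\}$. The system has a uniformly bounded inverse.
Hence $\delta m=\kappa_*+O(1/K)$, and all the other unknowns are $O(1/K)$. We
compute the terms of order $1/K$.

For $0<j<n$ the remainder in Eq.~(\ref{e1}) depends only on point $j$, so
$\delta T_{j+1}=\theta_j\delta T_j+o(1/K)$. For $j=0$ we differentiate
$T=\tau_Y(q)-\tau_X(p)$ and $\tilde T=\tau_X(p)-\tau_Y(\tilde p)$, using
Eqs.~(\ref{relabel}) and (\ref{kick}). Before ${\bf c}$ is added we have
$\delta V=\delta U+V\delta l_0=1+O(1/K)$. The result is
\[
\delta T_1=\theta_0\,\delta T_0+\frac{\Lambda+o(1)}{K},\qquad
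\Lambda=(1+\theta_0)\frac{\bar a-a}{D_a}
+3e^{-\omega_YT_1}\left(\frac1{1+b}-\kappa_*\right).
\]
At $\omega=0$, Eq.~(\ref{Tstar}) turns this into
\[
\Lambda=\frac{3\bar a}{1+\bar a}
\left[\frac{1+\bar a}{D_a}-\frac{1+b}{\bar a+\bar b-ab}\right].
\]
It is positive, because $\bar a>b$ and
$\bar a+\bar b-ab=D_a+(1+a)(1-a-b)>D_a$. Choose $\omega_0$ so small that
$\Lambda>0$ throughout. The condition $\delta T_n=\zeta\,\delta T_0$ now gives
\[
K\delta T_1\to\frac{\Lambda\zeta}{\zeta-\mu_\infty},\qquad
K\delta T_0\to\frac{\Lambda\mu_\infty}{\theta_0(\zeta-\mu_\infty)} .
\]

Divide the linearization of Eq.~(\ref{e3}) for the last leg by $\zeta$. It gives
$\delta l_0=\phi_0^-\delta T_0+O(1/K)$. Up to $o(1/K)$ this remainder is
independent of $\zeta$, since only $\delta\gamma_0$ contributes to it. The
remainder in the last line of Eq.~(\ref{lin}) has the same property, since only
$\delta\gamma_0$ and $\delta m=\kappa_*+O(1/K)$ contribute. Therefore
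\begin{equation}
K\,[\kappa(\zeta)-\kappa_*]=c_K+
\frac{aV\kappa_*}{\bar a}\,
\frac{\Lambda\mu_\infty\,(\phi_1^+-\phi_0^-/\theta_0)}{\zeta-\mu_\infty}+o(1),
\label{res}
\end{equation}
with $c_K$ bounded and independent of $\zeta$.

Compare Eqs.~(\ref{pf}) and (\ref{res}) by integrating around small circles. The
circle about $0$ gives $KJ/L\to0$, so $|L|/K\to\infty$. The circle about
$\mu_\infty$ shows that $K\sigma/L$ tends to the residue in Eq.~(\ref{res}). It
follows that $\kappa(1)$ and $\kappa_c$ tend to $\kappa_*$.

It remains to find the sign of the residue. The function
$f(t)=(1-e^{-tT_1})/(e^{tT_0}-1)$ is strictly decreasing for $t>0$. The relation
$T_1=F_0(T_0)$ gives $\theta_0=f(\omega_Y)$, while $\phi_0^-/\phi_1^+=f(1)$. So
the residue has the sign of $-\omega$. The number $L$ is continuous in $\omega$ and
never zero, and $|L|/K\to\infty$. The claim about $\sigma$ follows. $\square$
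\medskip

The coefficient $\sigma$ is where heterogeneity enters: an arbitrarily small
difference between the memories can give it any value. The two limiting maps are
\begin{eqnarray}
{\cal H}^0_s(z,w,E)&=&(s-z^2-\mu^3w,\ z,\ \mu E),\label{H0}\\
{\cal H}_{\sigma,s}(z,w,E)&=&(E-z^2-\mu^3w,\ z,\ \mu E-\sigma z+s).\label{H}
\end{eqnarray}

\medskip\noindent{\bf Proposition.} \emph{Let $n$ be good for $(a,b_0)$. Fix a
compact set of $(z,w,E)$, a compact interval of $s$, a neighborhood of
$(b,\omega)=(b_0,0)$, and a tolerance in the $C^3$ norm with respect to
$(z,w,E,s)$. With parameters in that neighborhood and in suitable affine
coordinates, return maps of Eq.~(\ref{dg}) achieve the following within the
tolerance.}

\emph{(A) For all small $\alpha$, they approximate ${\cal H}^0_s$ with $\omega=0$
and $b=b(s)$, where $b'(s)\ne0$.}

\emph{(B) For each $b$ in some open interval, they approximate ${\cal H}^0_s$ with
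$\omega=0$ and $\alpha=\alpha(s)$, where $\alpha'(s)\ne0$. The interval can be
chosen so that $\alpha(s)$ is below any given bound.}

\emph{(C) Given $\sigma\ne0$, for all small $\alpha$ they approximate
${\cal H}_{\sigma,s}$ with a suitable $\omega$ and $b=b(s)$.}

\smallskip\noindent\emph{Proof.} Let $W_k$ be an orbit of Eq.~(\ref{micro}), put
$t_k=\ell W_k+\Delta$, and let $S$ be the shift $k\mapsto k+1$. The
Cayley-Hamilton theorem gives
\[
\chi(S)(t-\Delta)=\nu(S)\,m(t).
\]
For large $K$ define $t_c$ by $m'(t_c)=\kappa_c$, and put
\[
z=-\tfrac12Lm''(t_c)(t-t_c),\qquad
\Phi(z)=\tfrac12L^2m''(t_c)\left[m(t)-m(t_c)-\kappa_c(t-t_c)\right].
\]
Since $t_c$ converges and $|L|\to\infty$, we have $\Phi(z)\to z^2$ in $C^3$ on
compact sets. By Eq.~(\ref{pf}),
$\chi-\kappa_c\nu=(\zeta^2+J)(\zeta-\mu_K)+\sigma\zeta$. Thus, with
$E_k=z_{k+1}+Jz_{k-1}+\Phi(z_k)$, the recurrence becomes
\begin{equation}
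E_{k+1}=\mu_KE_k-\sigma z_k+s,\qquad
s=-\tfrac12Lm''(t_c)\,\chi(1)\,(\Delta-\Delta_K),
\label{rec}
\end{equation}
where $\Delta_K=t_c-m(t_c)/\kappa(1)$.

Here $\chi(1)=\kappa(1)L(1-\mu_K)$. So $s$ is a nonconstant affine function of
$\Delta$, and bounded $s$ means $\Delta=\Delta_K+O(L^{-2})$. The limit of
$\Delta_K$ is negative, because $m(t)-tm'(t)={\bf E}[G;\,G>-t]>0$. Hence these
values of $\Delta$ are negative, and Lemma 2 covers them.

Since $\ell{\bf c}=0$ and $\ell M{\bf c}=L$, the quantities
$(z,w,E)=(z_k,z_{k-1},E_k)$ are affine functions of $W_k$. Their linear parts span
the same space as $\ell M^{-1},\ell,\ell M$. So they are coordinates unless an
eigenvector of $M$ lies in $\ker\ell$. The eigenvalue of such a vector is a common
zero of $\chi$ and $\nu$. It must then be $\mu_K$, which forces $\sigma=0$.

For (C), take $\omega_0$ small and then $K$ large. By Lemma 3 and the intermediate
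value theorem, some $\omega$ gives the prescribed $\sigma\ne0$. In the coordinates
$(z,w,E)$, Eq.~(\ref{micro}) is then as close as we wish to Eq.~(\ref{H}). Now fix
$K$ and $\omega$, and apply Lemma 2.

For (A) and (B) let $\omega=0$. While the actions are fixed, the state $Z=(d,g)$
moves to $(Z+\tau Z_*)/(1+\tau)$, where $Z_*$ is constant and $\log(1+\tau)$ is the
elapsed time. All switching surfaces are linear hyperplanes, so the value of $\tau$
at the next switch is linear in $Z$. The direct-branch return map therefore sends
rays to rays. The ray through the corner point is invariant and lies in $u=0$. This
gives an eigenvector of $M$ in $\ker\ell$, with eigenvalue $\mu_K$, and $\sigma=0$.

Equation~(\ref{micro}) descends to the quotient by this eigenvector. There $\chi$
and $\nu$ are replaced by the coprime polynomials $\chi/(\zeta-\mu_K)$ and
$L\zeta$. So $(z,w)$ are coordinates on the quotient, and the same calculation
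gives
\[
z_{k+1}=\frac{s}{1-\mu_K}-\Phi(z_k)-Jz_{k-1}.
\]
Rename the constant term $s$. As third coordinate take a linear form $E$ that does
not vanish on the eigenvector. It is mapped to $\mu_KE$ plus a smooth function of
$(z,w,s)$. Multiplying $E$ by a small constant makes that function as small as we
wish. So Eq.~(\ref{micro}) is close to Eq.~(\ref{H0}) for large $K$.

Fix $K$ and apply Lemma 2. Solving $D=\alpha\Delta(s)$ for $b$ at fixed $\alpha$
gives (A). Solving it for $\alpha$, at any fixed $b$ with $D$ negative and small
enough, gives (B). $\square$

\medskip\noindent\emph{Proof of Theorem 1.} For (i), use Eq.~(\ref{ineq}) to choose
limiting values $N_j$ of period two for which Eq.~(\ref{gamma}) gives admissible
$\gamma_j$. Allow each $k_j$ to be any integer for which $C_jk_j/K$ is within a
small fixed distance of that value. This leaves at least $cK$ independent choices
per leg, for some $c>0$. For large $K$, each bi-infinite sequence of choices
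determines a unique orbit, all of whose switches are simple. By uniqueness and
compactness the orbit depends continuously on the sequence.

The six-leg return map thus has a compact invariant set conjugate to the full shift
on at least $(cK)^6$ symbols. The linearized orbit equations have a uniformly
bounded inverse on bounded sequences, so this set is hyperbolic \cite{Pal}. Move
the section slightly off the switching surfaces. By the last assertion of Lemma 2,
the set persists for all small $\alpha$. Its return times are below $3\log\rho+1$,
by Eq.~(\ref{Tstar}). In the original time units this gives
\[
\liminf_{\alpha\to0}\frac{h_{\rm top}}{\alpha}\ge\frac{6\log(cK)}{3\log\rho+1},
\]
and $K$ is arbitrary.

For (ii) and (iii) we use the following case of the main theorem of Wang and Young
\cite{WY}. Let $s_*\in(1,2)$ be a parameter at which the critical point of
$z\mapsto s-z^2$ lands on a repelling periodic orbit. The quadratic family
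satisfies their transversality condition there \cite{Ts}. Choose an interval $I_0$
that is mapped into its own interior, a small $\eta>0$, and the unit disk
$B\subset{\bf R}^2$. Consider a family of embeddings of $I_0\times B$, for $s$ near
$s_*$, whose Jacobians vary by at most a fixed factor. If it is sufficiently
$C^3$-close, jointly in $s$, to
\[
(z,w',E)\mapsto(s-z^2+\eta w',\,0,\,0),
\]
then it has an SRB measure with a positive exponent for a set of $s$ of positive
measure. The term $\eta w'$ supplies their nondegeneracy condition.

With $w'=-\mu^3w/\eta$, Eq.~(\ref{H0}) becomes
$(s-z^2+\eta w',\,-\mu^3z/\eta,\,\mu E)$. It has constant Jacobian and tends to the
map above as $\mu\to0$. Take any $b_0$ corresponding to a point of $I$, and a large
good $n$, so that $\mu$ is small. Part (A) of the Proposition gives SRB measures
for a set of $\epsilon_Y\in I$ of positive measure. The return maps contract all
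two-dimensional areas, so their other two exponents are negative. Suspending an
ergodic component gives a strange attractor of the flow.

For each small nonzero Jacobian, the H\'enon family has a parameter with infinitely
many sinks \cite{KLS}. These give sinks of Eq.~(\ref{H0}). Any finite number of
them persists under small perturbations, so (A) completes the proof of (ii).

By (B), for each integer $i$ there is a dense open set of $\epsilon_Y$ for which
strange attractors occur on a subset of $0<\alpha<1/i$ of positive measure.
Intersecting these sets proves (iii). $\square$
\medskip

For Theorem 2 we use the Shimizu-Morioka system
\begin{equation}
\dot\xi_1=\xi_2,\qquad\dot\xi_2=(1-\xi_3)\xi_1-\lambda_1\xi_2,\qquad
\dot\xi_3=-\lambda_2\xi_3+\xi_1^2 .
\label{SM}
\end{equation}
Capi\'nski, Turaev, and Zgliczy\'nski (Ref.~\cite{CTZ}, Theorems 3, 5, and 6)
proved that it has a Lorenz attractor for an open set of positive parameters. This
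set accumulates on a point with $\lambda_1/\lambda_2=1.7243\ldots$, so we may fix
such parameters with $\lambda_1<3\lambda_2$. The flow is then
\emph{pseudohyperbolic} in a bounded, strictly forward-invariant domain. That is,
it has a strongly contracted direction, dominated by a field of planes in which
area grows exponentially. Consequently every orbit in the domain has a positive
Lyapunov exponent. The property passes to all maps $C^1$-close to a time-$t$ map
with $t$ large and fixed \cite{TS,CTZ}.

Equation~(\ref{SM}) is known to arise at fixed points with multipliers
$(-1,-1,1)$ \cite{GOST}. Such a point occurs for the second iterate of
Eq.~(\ref{H}), but it is degenerate: it lies on a curve of fixed points. We
therefore carry out the reduction directly.

\medskip\noindent{\bf Lemma 4.} \emph{There is $\sigma>0$ such that, for every
$\mu<1$ close enough to $1$ and a suitable $s$, an iterate of
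${\cal H}_{\sigma,s}$ is pseudohyperbolic in a bounded trapping region.}

\smallskip\noindent\emph{Proof.} Write $J=\mu^3$. Substitution shows that
$z_k=\bar z+(-1)^kr$ is an orbit for any $r$, provided that
\[
2\bar z=1+J+\frac{\sigma}{1+\mu},\qquad
s=\sigma\bar z+(1-\mu)\left[(1+J)\bar z+\bar z^2+r^2\right].
\]
We use $(\mu,r)$ as parameters. Let $P={\cal H}_{\sigma,s}^2$. At its fixed point,
$DP$ has trace $4z_0z_1-2J-2\sigma+\mu^2$ and determinant $J^2\mu^2=\mu^8$. The sum
of its principal $2\times2$ minors is
$(\sigma-2\mu z_0)(\sigma-2\mu z_1)+J^2+2J(\sigma-\mu^2)$. Inserting $\bar z$ gives
\begin{equation}
\det(1-DP)=4(1-\mu^2)r^2 .
\label{det}
\end{equation}

At $\mu=1$ we have $\bar z=1+\sigma/4$, and $s$ does not depend on $r$. So $P$ has a
curve of fixed points, parametrized by $r$. Along it one multiplier is $1$. The
other two have product $1$ and sum $-2-4(r^2-r_*^2)$, where
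$r_*=(1+\sigma^2/16)^{1/2}$. Since $\lambda_1<3\lambda_2$, we can choose
$\sigma>0$ so that
\begin{equation}
r_*^2=\frac{4\lambda_2}{\lambda_1+\lambda_2}.
\label{rstar}
\end{equation}

At $(\mu,r)=(1,r_*)$, an eigenvector for $-1$ is a variation $\psi_k$ of $z_k$ with
$\psi_{k+2}=-\psi_k$. It has $\delta E_k=2z_k\psi_k$, and hence
$z_1\psi_1=(z_0-\sigma/2)\psi_0$. Put $\varrho=r_*-\sigma/4>0$. Then
$(\psi_0,\psi_1)$ is a multiple of $(1-\varrho,1+\varrho)$, and we normalize it to
be this vector. In particular, the double multiplier $-1$ has a Jordan block.

For nearby parameters we can now choose coordinates $\xi$ at the fixed point,
depending smoothly on $(\mu,r)$, as follows. With $\Sigma={\rm diag}(-1,-1,1)$, the
map $\Sigma P$ is
\begin{eqnarray*}
\xi_1&\mapsto&\xi_1+\xi_2+O(|\xi_1\xi_3|+|\xi_2\xi_3|+|\xi|^3),\\
\xi_2&\mapsto&e_1\xi_1+(1-e_2)\xi_2+A_1\xi_1\xi_3+O(|\xi_2\xi_3|+|\xi|^3),\\
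\xi_3&\mapsto&(1-e_3)\xi_3+A_2\xi_1^2+O(|\xi_1\xi_2|+\xi_2^2+\xi_3^2+|\xi|^3).
\end{eqnarray*}
The quadratic terms that do not commute with $\Sigma$ are nonresonant and have been
removed. At $(1,r_*)$ the $e_i$ vanish. There we normalize the $\xi_1$-axis by
$\psi$ and the $\xi_3$-axis by $\xi_3=\delta r$.

We claim that $A_1>0>A_2$ at $(1,r_*)$. At $\mu=1$ the sum of the multipliers gives
$e_1=4(r^2-r_*^2)$. Moving along the curve of fixed points changes $e_1$ by
$A_1\xi_3$ to first order. Hence $A_1=8r_*$.

To find $A_2$, write the map at $\mu=1$ as
\[
z_{k+2}-z_{k+1}+z_k-z_{k-1}+z_{k+1}^2-z_k^2+\sigma z_k=s ,
\]
and let ${\cal L}$ be its linearization at our orbit. A perturbation
$\delta\psi_k+\delta^2\eta_k$ solves it to second order when
${\cal L}\eta+4\varrho(-1)^k=0$. Direct calculation gives
\[
{\cal L}\,1=\sigma-4r_*(-1)^k,\qquad
{\cal L}\,[k(-1)^k]=2r_*-\tfrac12\sigma(-1)^k .
\]
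So a solution is $\eta_k=r_*\varrho-\tfrac12\sigma\varrho\,k(-1)^k$. No homogeneous
solution contains the term $k(-1)^k$, since the multiplier $1$ is simple. Thus $r$
drifts by $-\sigma\varrho\,\delta^2$ per iterate of $P$. That is,
$A_2=-\sigma\varrho<0$.

For small $\varepsilon>0$ put $\mu=1-(\lambda_1+\lambda_2)\varepsilon/8$. Since
$\partial e_1/\partial r\ne0$, we can choose $r=r_*+O(\varepsilon)$ so that
$e_1=\varepsilon^2$. The left side of Eq.~(\ref{det}) is $e_3(4+O(\varepsilon))$,
so Eq.~(\ref{rstar}) gives $e_3=\lambda_2\varepsilon+O(\varepsilon^2)$. The
determinant $(1-e_1-e_2)(1-e_3)=\mu^8$ then gives
$e_2=\lambda_1\varepsilon+O(\varepsilon^2)$.

Measure $\xi_1,\xi_2,\xi_3$ in the units
\[
\varepsilon^{3/2}|A_1A_2|^{-1/2},\qquad\varepsilon^{5/2}|A_1A_2|^{-1/2},\qquad
-\varepsilon^2/A_1 .
\]
Because $A_1A_2<0$, the map $\Sigma P$ becomes the identity plus $\varepsilon$ times
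the vector field of Eq.~(\ref{SM}), with an error $O(\varepsilon^2)$ in $C^1$ on
compact sets. That field commutes with $\Sigma$. So $P^{2i}$ converges in $C^1$ to
its time-$t$ map when $\varepsilon\to0$ and $2i\varepsilon\to t$. Persistence of
pseudohyperbolicity finishes the proof. $\square$

\medskip\noindent\emph{Proof of Theorem 2.} Put $a=(1-\epsilon)/2$. Fix an $n$ that
is good for all $b_0<\bar a$ near $\bar a$. As $b_0\to\bar a$, the game tends to the
given zero-sum game and $\mu=\rho^{-n/2}\to1$. Fix $b_0$ so close to $\bar a$ that
Lemma 4 applies and $(b_0,0)$ corresponds to a point of the given neighborhood.

By part (C) of the Proposition, for every small $\alpha$ there are nearby
$(b,\omega)$ for which an iterate of the return map is pseudohyperbolic in a
trapping region. The return times are bounded, so every flow orbit through that
region has a positive Lyapunov exponent. A $C^1$-small change of the vector field
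makes a $C^1$-small change of the return map. The chaos is therefore robust, and in
particular it holds on an open set of parameters. $\square$
\medskip

These attractors also bear on the question of collective function raised in
Ref.~\cite{SC}. The quantity $\sum_i\log x_i$ is bounded along forward orbits, so
its derivative has time average zero. By Eq.~(\ref{model}), $X$'s average reward is
therefore
\[
\frac{\epsilon_X}{3}+\frac{\alpha_X}{\beta_X}
\Big\langle\sum_i\big(x_i-\tfrac13\big)\log x_i\Big\rangle ,
\]
up to a term that vanishes as the averaging time grows. The sum is positive unless
${\bf x}$ is uniform, and the same holds for $Y$. So on every attractor found here,
both agents earn more than at the Nash equilibrium. Ostrovski and van Strien
\cite{OS} obtained comparisons of this kind for fictitious play.

Several questions remain. We give no explicit bound on how long memory must be, and
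the parameter sets and trapping regions we construct are small. In particular, we
do not certify the attractor computed in Ref.~\cite{SC} at $\alpha=0.01$. Nor do we
show that chaos occupies a fixed fraction of the parameters as $\alpha\to0$.
Theorem 2 uses unequal memories, and we do not know whether agents with equal
memories can be robustly chaotic in this game.

In summary, long-memory learning in rock-scissors-paper has return maps arbitrarily
close to two explicit quadratic families. For agents with equal memories, this
yields strange attractors at parameters that become dense, as memory lengthens,
among the games whose tie rewards have positive sum. For agents with slightly
different memories, it yields chaos that no small change of the rewards or of the
learning rule can remove, arbitrarily close to zero-sum games in which learning
always converges.

\end{document}
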